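# The exact loss of smoothness in scalar nonconvex dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smoothness the Bellman recursion can destroy in problems with one state variable, one control variable, linear dynamics and nonconvex costs of class $C^r$, $r\ge3$. We assume that the control enters the dynamics and ranges over finitely many compact intervals, and that the disturbances are fixed or take finitely many values. For the horizon $N$, define $\alpha_N$ by $1-2/\alpha_N=(1-2/r)^{N+1}$. As a function of the initial state, the optimal value has Taylor expansions of every order $\beta<\alpha_N$ almost everywhere, and it is approximated uniformly at the rate $n^{-\beta}$ by piecewise polynomials with $n$ pieces. One stationary problem shows that both statements fail above $\alpha_N$, for every $N$. Although $\alpha_N>2$ for all $N$, the order of the expansions can fall to $2$ if there are two controls per stage, if a disturbance takes infinitely many values, or if the horizon is infinite and discounted.

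**Key words:** Dynamic programming, value functions, Fréchet subgradients, Alexandrov's theorem, free-knot approximation, semialgebraic sets.

## 1 Introduction

Consider the problem of choosing controls $u_0,\dots,u_{N-1}$ so as to minimize the expected value of
$$\sum_{k=0}^{N-1}h_k(x_k,u_k,w_k)+h_N(x_N),\tag{1}$$
subject to the state equation
$$x_{k+1}=A_kx_k+B_ku_k+T_kw_k,\qquad k=0,\dots,N-1,\tag{2}$$
the constraints
$$u_k\in\Omega_k,\qquad k=0,\dots,N-1,\tag{3}$$
and the initial condition
$$x_0=x.\tag{4}$$
Here $N$ is the horizon, the control $u_k$ is chosen after the state $x_k$ has been observed, and the $w_k$ are independent disturbances. A disturbance with a single value is just a parameter. The basic example is the inventory of one item, in which $x_k$, $u_k$ and $w_k$ are the stock, the order and the demand [3].

The optimal value is $V=V_0$, where $V_N=h_N$ and
$$V_k(x)=\min_{u\in\Omega_k}\mathbb E\big[h_k(x,u,w_k)+V_{k+1}(A_kx+B_ku+T_kw_k)\big].\tag{5}$$

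Without convexity, $V$ may have corners however smooth the costs are. Kien, Liou, Wong and Yao [12] therefore studied the Fréchet subgradients of the optimal value, treating the $w_k$ as parameters. They described these subgradients by adjoint equations. Their description is exact when the solution map has an upper Lipschitzian selection. Such a selection need not exist anywhere, since a nonnegative $C^\infty$ cost can vanish exactly on the graph of any continuous function.

This leaves the question of how much smoothness $V$ inherits when nothing is assumed about the solutions. Classical sensitivity analysis obtains higher derivatives from second-order conditions [5]. Generic results are known for semialgebraic or definable data [4, 9]. For arbitrary $C^2$ costs and compact control sets, $V$ is locally semiconcave, so Alexandrov's theorem gives a second-order expansion almost everywhere [6]. In one variable the corresponding approximation rate is $n^{-2}$, which is the rate of max-plus methods [10].

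Two lines of work are closest to ours. Yomdin studied maxima of smooth families [13] and developed the method of replacing a $C^r$ function by its Taylor polynomials on small cubes and applying semialgebraic geometry [14]. Sard theorems for such maxima are given in [2]. Used directly, Yomdin's method sees only the total number $N+1$ of variables. It leads to the order $r/(N+1)$, which adds nothing to Alexandrov's theorem once $N+1\ge r/2$. DeVore and Lucier [7] proved that scalar conservation laws with a smooth uniformly convex flux, which govern derivatives of certain continuous-time value functions, preserve rates of approximation by piecewise polynomials with free knots.

We show that the scalar nonconvex Bellman recursion does lose smoothness, and that the worst possible loss obeys an exact multiplicative law. We use Yomdin's method, and we follow the strategy of [7] in propagating a rate of approximation. The new ingredients are a grouping of the competing decisions that exploits semiconcavity on every scale (Theorem 2.1) and a matching construction.

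We say that a function $\varphi$ has an *expansion of order* $\beta$ at $\bar x$ if $\varphi(x)=P(x)+O(|x-\bar x|^\beta)$ for some polynomial $P$. It is *semiconcave* on an interval if $\varphi(x)-Cx^2$ is concave there for some $C$. We write $\varphi'_\pm$ for the one-sided derivatives, and
$$\hat\partial\varphi(\bar x)=\Big\{x^*\ \Big|\ \liminf_{x\to\bar x}\frac{\varphi(x)-\varphi(\bar x)-x^*(x-\bar x)}{|x-\bar x|}\ge0\Big\}$$
for the Fréchet subdifferential. Our assumptions are the following.

**(H1)** States and controls are real numbers, $B_k\neq0$, and each $\Omega_k$ is a nonempty finite union of compact intervals, which may be points.

**(H2)** Each $w_k$ takes finitely many values.

**(H3)** For an integer $r\ge3$, the functions $h_k(\cdot,\cdot,w)$ and $h_N$ are of class $C^r$.

Put
$$\alpha_N=\frac{2}{1-(1-2/r)^{N+1}}.\tag{6}$$
Thus $\alpha_0=r$, and each stage multiplies $1-2/\alpha$ by $1-2/r$. For $r=10$, for instance, $\alpha_1\approx5.56$, $\alpha_2\approx4.10$ and $\alpha_9\approx2.24$. The main result is as follows.

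**Theorem 1.1** *Assume (H1)–(H3), and let $1<\beta<\alpha_N$.*

*(a) For every compact interval $I$ there are $p$ and $C$ such that, for each $n\ge1$, some piecewise polynomial $\Pi_n$ with at most $n$ pieces of degree at most $p$, not necessarily continuous, satisfies*
$$\sup_I|V-\Pi_n|\le Cn^{-\beta}.\tag{7}$$

*(b) For every $\bar x$ outside a set of Hausdorff dimension at most $\beta/\alpha_N$, and hence for almost every $\bar x$, there is a polynomial $P$ such that*
$$V(x)=P(x)+O(|x-\bar x|^\beta),\qquad V'_\pm(x)=P'(x)+O(|x-\bar x|^{\beta-1}).\tag{8}$$

No convexity, uniqueness or second-order condition is required. For fixed parameters, (8) also describes the adjoint variables of all optimal processes.

**Corollary 1.1** *Under the assumptions of Theorem 1.1, let the $w_k$ be fixed, and let $\bar x$ and $P$ be as in (b). For any optimal process $(x_k,u_k)$ starting at $x$, put*
$$z_N^*=h_N'(x_N),\qquad z_k^*=\frac{\partial h_k}{\partial x_k}(x_k,u_k,w_k)+A_kz^*_{k+1}.$$
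*Then $\hat\partial V(\bar x)=\{P'(\bar x)\}$ and $\hat\partial V(x)\subset\{z_0^*\}$. Moreover $z_0^*=P'(x)+O(|x-\bar x|^{\beta-1})$, uniformly over the optimal processes.*

The number $\alpha_N$ cannot be increased for any $r$ or $N$.

**Theorem 1.2** *For each integer $r\ge3$ there are $g\in C^r(\mathbb R^2)$ and a set $E\subset[0,1]$ of measure at least $1/2$ with the following property. Consider the problem*
$$x_{k+1}=u_k\in[3,4],\qquad h_k=g(x_k,u_k)\ \ (k<N),\qquad h_N=0.\tag{9}$$
*For every $N\ge1$ and every $\beta>\alpha_N$, its value function has no expansion of order $\beta$ at any point of $E$, and (7) fails on $[0,1]$ for all $p$ and $C$.*

Since $\alpha_N>2$, some smoothness beyond Alexandrov's theorem survives every finite horizon. This depends on the setting.

**Theorem 1.3** *In each of the following classes there is a problem whose value function, at every point of a set of positive measure, has no expansion of any order $\beta>2$:*

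*(a) the dynamics (9) with a stationary $C^\infty$ cost, an infinite horizon and any given discount factor $\lambda\in(0,1)$;*

*(b) one state, two controls per stage ranging over a rectangle, no disturbances, $C^r$ costs and $N=r+2$, for any given $r\ge3$;*

*(c) assumption (H1), polynomial costs, $N=2$, and a bounded disturbance with countably many values.*

We do not decide the endpoint $\beta=\alpha_N$, nor the exact order for vector states. Theorem 1.1 is deduced in Section 3 from an abstract result on a single minimization, which is proved in Section 2. Section 4 contains the constructions.

## 2 A result on one Bellman step

The *unit coordinate* on a nondegenerate compact interval $J$ is the increasing affine map of $J$ onto $[0,1]$. A function $\psi$ is *$\varepsilon$-small* on $J$ if, in the unit coordinate $z$,
$$|\psi|\le\varepsilon,\qquad \psi\text{ is }\varepsilon\text{-Lipschitz},\qquad \psi(z)-\varepsilon z^2\text{ is concave}.$$
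Restrictions to subintervals and finite minima preserve this property. Under sums, the constants add.

A function is *$\varepsilon$-regular of degree $p$* on $J$ if it is the sum of a polynomial of degree at most $p$ and an $\varepsilon$-small function.

A function on a compact interval belongs to the class $\mathcal R(\theta)$ if, for every $\theta'>\theta$, there are $p$ and $C$ with the following property. For each $\varepsilon\in(0,1]$, the interval can be cut into at most $C\varepsilon^{-\theta'}$ closed intervals on each of which the function is $C\varepsilon$-regular of degree $p$. Such a function is continuous.

Let $I$ and $I'$ be compact intervals, and let $\Gamma\subset I\times I'$ be a compact semialgebraic set that projects onto $I$. For $g\in C^r(\mathbb R^2)$, $r\ge3$, and a continuous $G:I'\to\mathbb R$, put
$$\mu(x)=\min\{g(x,y)+G(y)\mid (x,y)\in\Gamma\}.\tag{10}$$

**Theorem 2.1** *Suppose that $\mu$ is Lipschitz and semiconcave on $I$. If $G\in\mathcal R(\theta)$ with $1/r\le\theta<1/2$, then*
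$$\mu\in\mathcal R\Big(\theta+\frac{1-2\theta}{r}\Big).$$

A semialgebraic set has *complexity at most $b$* if it is a Boolean combination of at most $b$ polynomial inequalities of degree at most $b$ in at most $b$ variables. The coefficients are unrestricted. The complexity of a function is that of the graph of its finite part. We use four standard facts [8], in which no bound depends on the coefficients.

- A set defined by a fixed first-order formula from sets of bounded complexity and arbitrary real constants has bounded complexity.
- A subset of $\mathbb R$ of bounded complexity is a union of boundedly many points and intervals.
- For each $j$, a function of one variable of bounded complexity is $C^j$ outside boundedly many points of its domain.
- A set-valued map whose graph has bounded complexity has a selection of bounded complexity on its domain.

The proof of Theorem 2.1 rests on three lemmas.

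**Lemma 2.1** *(i) If $\psi$ is $\Lambda$-small on $J$ and $\Lambda\ge\varepsilon$, then $J$ can be cut into at most $C(\Lambda/\varepsilon)^{1/2}$ intervals on which $\psi$ is $3\varepsilon$-regular of degree $1$. Here $C$ is an absolute constant.*

*(ii) If $m$ functions are $\varepsilon$-regular of degree $p$ on $J$, then $J$ can be cut into at most $Cm^2$ intervals on which their minimum is $C\varepsilon$-regular of degree $p$. Here $C$ depends only on $p$.*

**Proof.** (i) Work in the unit coordinate, and put $\delta=(\varepsilon/\Lambda)^{1/2}$. The slope of $\psi(z)-\Lambda z^2$ is nonincreasing and lies in $[-3\Lambda,\Lambda]$. Cut at the multiples of $\delta$ and at the points where this slope passes a multiple of $\Lambda\delta$. There are at most $C/\delta$ pieces, and inside each of them $\psi'$ varies by at most $3\Lambda\delta$. Subtracting the chord of $\psi$ on the piece leaves a $3\Lambda\delta^2$-small function.

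(ii) Write the functions as $P_i+\psi_i$. Cut at the zeros of those polynomials $P_i-P_j$ and $P_i-P_j-2\varepsilon$ that do not vanish identically. On each piece some $P_j$ is the smallest, and each $P_i-P_j$ either stays in $[2\varepsilon,\infty)$ or stays in $[0,2\varepsilon]$. Indices of the first kind can be omitted from the minimum. For those of the second kind, $P_i-P_j$ is $C\varepsilon$-small by Markov's inequality. Hence the minimum is $P_j$ plus a minimum of $C\varepsilon$-small functions. $\square$

**Lemma 2.2** *Let $S$ be a function of complexity at most $b$ on a compact interval $q$ of length at most $1$, with $|S|\le b$.*

*(i) For each $p$ there is a set $\Sigma$ of at most $C$ points, containing the endpoints of $q$, off which $S$ is $C^{p+2}$ and*
$$|S^{(j)}(x)|\le C\operatorname{dist}(x,\Sigma)^{-j},\qquad 1\le j\le p+1.$$
*Here $C=C(b,p)$.*

*(ii) For each $\eta>0$ there are $p$ and $C$, depending only on $b$ and $\eta$, such that for every $\varepsilon\in(0,1]$ the interval $q$ can be cut into at most $C\varepsilon^{-\eta}$ pieces, each of which either has length at most $\varepsilon$ or is a piece on which $S$ is $C\varepsilon$-regular of degree $p$.*

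**Proof.** (i) Choose $\Sigma$ so that, on each complementary interval, $S$ is $C^{p+2}$ and its derivatives of order at most $p+2$ have constant signs. Then $|S^{(j)}|$ is monotone there for $j\le p+1$. Let $d=\operatorname{dist}(x,\Sigma)$. On one side of $x$ we have $|S^{(j)}|\ge|S^{(j)}(x)|$ over a length $d/2$. Taking the $j$th difference with step $d/(2j)$ on that side gives
$$|S^{(j)}(x)|\,(d/2j)^j\le2^jb.$$

(ii) Take $p\ge2$ with $1/(p+1)<\eta$. Set aside intervals of length at most $\varepsilon$ adjacent to the points of $\Sigma$, so that the rest is at distance at least $\varepsilon$ from $\Sigma$. Cut the rest into $C\log(2/\varepsilon)$ intervals, each no longer than its distance to $\Sigma$. Cut each of these into $\lceil\varepsilon^{-1/(p+1)}\rceil$ equal parts. In the unit coordinate of a part, $|S^{(p+1)}|\le C\varepsilon$. The remainder of the Taylor polynomial of degree $p$ is therefore $C\varepsilon$-small. $\square$

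The next lemma is a quantitative form of a selection argument familiar from stratification theory. Let $Z\subset[0,1]\times[-1,1]^2$ have fibres $Z_x$. Call $x\in[0,1]$ *$\Lambda$-good* if for every $z\in Z_x$ there is $v\in\mathbb R^2$ with $|v|\le\Lambda$ such that, for all sufficiently small $|\xi|$,
$$\text{some }z'\in Z_{x+\xi}\text{ satisfies }|z'-z-\xi v|\le\Lambda\xi^2.\tag{11}$$

**Lemma 2.3** *Let $Z$ have complexity at most $b$. There is $C=C(b)$ such that, for every $K\ge1$, the points that are not $CK^2$-good form a union of at most $C$ points and intervals, each of length at most $1/K$.*

**Proof.** The set $Y$ of points that are not $\Lambda$-good has complexity bounded independently of $\Lambda$. It thus has boundedly many components.

Suppose that $Y$ contains a closed interval of length $1/K$. On this interval select, with bounded complexity, a point $z(x)\in Z_x$ for which the required property fails. By Lemma 2.2(i), there is an interior point near which $z(\cdot)$ is $C^2$ with $|z'|,|z''|\le C'K^2$, where $C'=C'(b)$. If $\Lambda\ge C'K^2$, the curve $z(\cdot)$ itself yields (11) at that point. This contradicts the choice of $z(x)$. $\square$

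**Proof of Theorem 2.1.** We may assume that $I=[0,1]$. After increasing $\theta$ by an arbitrarily small amount, we may also assume that the partitions for $G$ exist with the exponent $\theta$ itself. Fix $\eta>0$, and let $K\ge2$ be an integer to be chosen. Constants $C$, $c$, $C_1$ do not depend on $\varepsilon$ or $K$. Constants $C_K$ do not depend on $\varepsilon$.

For $\varepsilon\in(0,1]$ put
$$\ell=\varepsilon^{1/r},\qquad M=\varepsilon^{-\theta},\qquad L=(\varepsilon M^2)^{1/r}.$$
Then $\ell\le L\le1$ and
$$M/L=\varepsilon^{-\theta-(1-2\theta)/r}.\tag{12}$$
Since $\theta\ge1/r$, we can cut $I'$ into at most $CM$ intervals $J$ of length at most $\ell$ on which $G=P_J+\psi_J$. Here $P_J$ is a polynomial of bounded degree and $\psi_J$ is $C\varepsilon$-small.

Let $\mu_J$ be the minimum (10) restricted to $y\in J$, with $\min\emptyset=+\infty$. Each $\mu_J$ is lower semicontinuous, and $\mu=\min_J\mu_J$.

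*Step 1 (Grouping the intervals $J$).* Let $q\subset I$ be a closed interval of length $t$, and put $\tau=\max(t,\ell)$. The *children* of $q$ are its $K$ closed subintervals of equal length. Let $\mathcal A(J)$ be the set of children that contain a point where $\mu_J=\mu$. Group the intervals $J$ according to the set $\mathcal A(J)$. There are at most $2^K$ groups. Choose a representative in each.

Let $Q_J$ be the Taylor polynomial of $g$ of degree $r-1$ at a point of $q\times J$. On $q\times J$, the derivatives of $g-Q_J$ of order $j\le2$ are bounded by $C\tau^{r-j}$. Since $\varepsilon\le\tau^r$, there is $c>0$ with
$$|g+G-Q_J-P_J|\le c\tau^r\quad\text{on }q\times J.\tag{13}$$
The function
$$S_J(x)=\min\{Q_J(x,y)+P_J(y)\mid y\in J,\ (x,y)\in\Gamma\},\qquad x\in q,$$
has bounded complexity. It is finite exactly where $\mu_J$ is finite, and there $|S_J-\mu_J|\le c\tau^r$. In particular its finite values are bounded by $C$.

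We claim the following. *Let $J_0$ represent the group of $J$. Apart from at most $C_1$ children, called exceptional for $J$, the function $\mu_J-S_{J_0}$ is finite and $C_K\tau^r$-small on every child $q'\in\mathcal A(J)$.*

To prove this, put
$$Y_1=\{x\in q\mid S_J(x)<\infty,\ S_J(x)\le S_{J_0}(x)+2c\tau^r\},$$
and define $Y_2$ by interchanging $J$ and $J_0$. Let $Z$ be the set of triples $(x,y,\zeta)$ with $(x,y)\in\Gamma\cap(q\times J)$, $S_{J_0}(x)<\infty$, $|\zeta|\le1$ and
$$Q_J(x,y)+P_J(y)-S_{J_0}(x)=4c\tau^r\zeta.$$
From now on in this step, use the unit coordinates of $q$ and $J$ for $x$ and $y$. All three sets have bounded complexity.

Declare a child exceptional if it contains a boundary point of $Y_1$ or $Y_2$, a discontinuity of $S_{J_0}$, or a point that is not $CK^2$-good for $Z$. By Lemma 2.3 there are at most $C_1$ such children, where $C_1$ does not depend on $K$.

Let $q'\in\mathcal A(J)=\mathcal A(J_0)$ be nonexceptional. It contains a point where $\mu_J=\mu\le\mu_{J_0}$, so it meets $Y_1$. Likewise it meets $Y_2$. Since it is connected and avoids both boundaries, $q'\subset Y_1\cap Y_2$. Thus $S_J$ and $S_{J_0}$ are finite on $q'$ and differ there by at most $2c\tau^r$. The function
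$$f=\tau^{-r}(\mu_J-S_{J_0})$$
is therefore lower semicontinuous on $q'$, with $|f|\le3c$.

Put
$$R(x,y,\zeta)=4c\zeta+\tau^{-r}\big(g(x,y)-Q_J(x,y)+\psi_J(y)\big).$$
In the unit coordinates, $R$ is the sum of a function of $C^2$ norm at most $C$ and a $C$-small function of $y$. Hence at each point $\omega$ of $[0,1]^2\times[-1,1]$ there is a vector $a$ with $|a|\le C$ and
$$R(\omega')\le R(\omega)+\langle a,\omega'-\omega\rangle+C|\omega'-\omega|^2\tag{14}$$
for all $\omega'$ in this box.

For $x\in q'$ and $z=(y,\zeta)\in Z_x$ we have $f(x)\le R(x,z)$, because $y$ is feasible for $\mu_J(x)$. If $y$ attains $\mu_J(x)$, then (13) and $|f|\le3c$ show that the corresponding $\zeta$ lies in $[-1,1]$. So $f(x)=R(x,z)$ for some $z\in Z_x$. Applying (11) to this $z$, and then (14), we get
$$f(x+\xi)\le f(x)+s\xi+C_K\xi^2,\qquad |s|\le C_K,\tag{15}$$
for all small $\xi$ with $x+\xi\in q'$. The number $s$ depends on $x$ but not on $\xi$.

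By (15), $f$ is also upper semicontinuous. The function $f(x)-(C_K+1)x^2$ cannot fall below one of its chords. Otherwise the difference would have an interior minimum, and adding (15) for $\xi$ and $-\xi$ at that point would give a contradiction. This function is therefore concave. The bound on $s$ then shows that $f$ is Lipschitz with a constant depending only on $K$ and the data. The claim is proved.

*Step 2 (A tree of intervals).* We construct intervals $q$, each with a list $\mathcal J(q)$ of intervals $J$ and with some attached functions. Generation $0$ consists of the $\lceil1/L\rceil$ equal parts of $I$. Their lists contain every $J$, and nothing is attached to them.

An interval is *terminal* if its list is empty or its length is at most $\varepsilon$. To any other interval $q$ we apply Step 1. For each child $q'$ we put
$$\mathcal J(q')=\{J\in\mathcal J(q)\mid q'\in\mathcal A(J)\text{ and }q'\text{ is exceptional for }J\}.$$
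Next, in each group consider those $J\in\mathcal J(q)$ for which $q'$ belongs to $\mathcal A(J)$ and is not exceptional. If there are any, attach to $q'$ the minimum $F$ of their functions $\mu_J$. By Step 1,
$$F=S_{J_0}+\psi\quad\text{on }q',\qquad \psi\text{ being }C_K\tau^r\text{-small}.\tag{16}$$

Every attached function is at least $\mu$. By induction on the generation, at each $x\in q$ the value $\mu(x)$ is attained either by some $\mu_J$ with $J\in\mathcal J(q)$, or by a function attached to $q$ or to an ancestor of $q$. Indeed, if $\mu_J(x)=\mu(x)$ and $x\in q'$, then $q'\in\mathcal A(J)$, so $J$ either stays on the list or enters an attached function.

The terminal intervals partition $I$, and there are at most $C\log(2/\varepsilon)$ generations. On a terminal interval with an empty list, $\mu$ is therefore the minimum of at most $C_K\log(2/\varepsilon)$ attached functions.

*Step 3 (Counting).* Choose $K$ so that $C_1\le K^\eta$. Each entry of a list passes to at most $C_1$ children. If generation $i$ exists, then $K^i\le K/\varepsilon$. The total length of the lists in generation $i$ is thus at most
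$$C(M/L)C_1^{\,i}\le C_K(M/L)\varepsilon^{-\eta}.\tag{17}$$
This also bounds the number of nonterminal intervals in that generation. Each of them gives rise to at most $K2^K$ attached functions.

For each attached function (16), apply Lemma 2.1(i) to $\psi$ and Lemma 2.2(ii) to $S_{J_0}$. This produces at most
$$C_K(\tau^r/\varepsilon)^{1/2}+C\varepsilon^{-\eta}$$
cut points. In a generation whose intervals have length $t\le\ell$, we have $\tau^r/\varepsilon=1$. A generation with $t>\ell$ has at most $1/t$ intervals, and $t\le L$. The sum of $(\tau^r/\varepsilon)^{1/2}$ over that generation is therefore at most
$$t^{r/2-1}\varepsilon^{-1/2}\le L^{r/2-1}\varepsilon^{-1/2}=M/L.$$
Together with (17), this bounds the number of all cut points, including the endpoints of the terminal intervals, by $C_K(M/L)\varepsilon^{-2\eta}\log(2/\varepsilon)$.

Consider an interval between consecutive cut points. If its length is at most $\varepsilon$, then $\mu$ is a constant plus a $C\varepsilon$-small function on it, because $\mu$ is Lipschitz and semiconcave. Otherwise $\mu$ is there the minimum of at most $C_K\log(2/\varepsilon)$ functions that are $C_K\varepsilon$-regular of a fixed degree, and Lemma 2.1(ii) applies.

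Altogether, $\mu$ is $C_K\varepsilon$-regular of a fixed degree on each piece of a partition of $I$ into at most $C_K(M/L)\varepsilon^{-3\eta}$ intervals. Since $\eta$ is arbitrary, (12) completes the proof. $\square$

## 3 Proof of Theorem 1.1

We write each step of (5) in the form (10), and then read off both assertions from the resulting partitions.

*Step 1 (The recursion).* By backward induction, each $V_k$ is Lipschitz and semiconcave on compact intervals. Indeed, the expression minimized in (5) has these properties in $x$, uniformly for $u\in\Omega_k$. Put
$$\theta_k=\tfrac12\big(1-(1-2/r)^{N-k+1}\big),\qquad 0\le k\le N.$$
Then $1/r\le\theta_k<1/2$ and $\theta_k=\theta_{k+1}+(1-2\theta_{k+1})/r$. We claim that $V_k\in\mathcal R(\theta_k)$ on every compact interval.

For $k=N$, this follows from Taylor's formula on intervals of length $\varepsilon^{1/r}$. Assume it for $k+1$, and put
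$$G(y)=\mathbb E\,V_{k+1}(y+T_kw_k),\qquad g(x,y)=\mathbb E\,h_k\Big(x,\frac{y-A_kx}{B_k},w_k\Big),$$
$$\Gamma=\{(x,A_kx+B_ku)\mid x\in I,\ u\in\Omega_k\}.$$
By (H2) the expectations are finite sums. Hence $g\in C^r$, and a common refinement of partitions shows that $G\in\mathcal R(\theta_{k+1})$ on compact intervals. By (H1), $\Gamma$ is compact and semialgebraic. With these data, the function (10) is $V_k$ on $I$, and Theorem 2.1 gives the claim. In particular,
$$V\in\mathcal R(1/\alpha_N).\tag{18}$$

*Step 2 (Approximation).* Since $1/\beta>1/\alpha_N$, relation (18) gives a piecewise polynomial with at most $C\varepsilon^{-1/\beta}$ pieces and error at most $C\varepsilon$. For $n\ge C$ take $\varepsilon=(C/n)^\beta$. Smaller $n$ are covered by enlarging the constant. This proves (a).

*Step 3 (Expansions).* Suppose first that $\beta$ is not an integer. Fix a compact interval $I$ and $\theta>1/\alpha_N$. Let $\Sigma_i$ be the set of endpoints of the partition given by (18) for $\varepsilon=2^{-i}$. It has at most $C2^{i\theta}$ elements. Put $\sigma_i=2^{-i/\beta}$.

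The series $\sum_i2^{i\theta}\sigma_i^d$ converges for $d>\beta\theta$. Hence the points of $I$ that lie within $\sigma_i$ of $\Sigma_i$ for infinitely many $i$ form a set of Hausdorff dimension at most $\beta\theta$.

Let $\bar x$ be any other point of $I$. For large $i$, the interval $|x-\bar x|\le\sigma_i$ lies in the interior of one piece. There are thus polynomials $P_i$ of bounded degree with
$$|V-P_i|\le C\sigma_i^\beta,\qquad|V'_\pm-P_i'|\le C\sigma_i^{\beta-1}\qquad\text{for }|x-\bar x|\le\sigma_i.\tag{19}$$
Write $P_i(x)=\sum_jc_{ij}(x-\bar x)^j$. Comparing $P_i$ and $P_{i+1}$ on $|x-\bar x|\le\sigma_{i+1}$ gives
$$|c_{i+1,j}-c_{ij}|\le C\sigma_i^{\beta-j}.$$
For $j<\beta$, the coefficients $c_{ij}$ therefore converge to a limit $c_j$ with error $O(\sigma_i^{\beta-j})$. For $j>\beta$, they are $O(\sigma_i^{\beta-j})$. So (19) remains true, with a constant depending on $\bar x$, when $P_i$ is replaced by $P(x)=\sum_{j<\beta}c_j(x-\bar x)^j$. Choosing $i$ with $\sigma_{i+1}<|x-\bar x|\le\sigma_i$ gives (8).

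Letting $\theta\downarrow1/\alpha_N$ and exhausting $\mathbb R$ by intervals proves (b). For an integer $\beta$, apply this result to nonintegers that decrease to $\beta$. $\square$

**Proof of Corollary 1.1.** Freeze the controls of the given optimal process, and let $\Phi(x')$ be the cost when the initial state is $x'$. Then $\Phi\ge V$ and $\Phi(x)=V(x)$, and the chain rule gives $\Phi'(x)=z_0^*$. Hence $\hat\partial V(x)\subset\{z_0^*\}$ and $V'_+(x)\le z_0^*\le V'_-(x)$. The remaining assertions follow from (8). $\square$

**Remark 3.1** Suppose that all disturbances are parameters, that $w_0$ is real, and that $h_0$ is $C^r$ jointly in $(u_0,w_0)$. Then Theorem 1.1 also holds for the optimal value as a function of $w_0$, with $x$ and the later parameters fixed. Indeed, the first stage again has the form (10), with $w_0$ as the variable. We make no claim about the dependence on the later parameters.

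## 4 Proofs of Theorems 1.2 and 1.3

We use the following observation. Suppose that $\varphi$ has an expansion of order $\beta$ at $\bar x$, and that $\varphi$ vanishes at points $x\ne\bar x$ arbitrarily close to $\bar x$. Then all terms of degree less than $\beta$ in the expansion about $\bar x$ vanish, so that
$$\varphi(x)=O(|x-\bar x|^\beta).\tag{20}$$

The main construction resembles a train of gears. Each stage forces the next state to be a large multiple of the present one modulo $1$, and the last stage pays a small reward. The factor $1-2/r$ arises because each gear must be stiff enough to drive all the later ones.

**Proof of Theorem 1.2 and Theorem 1.3(a).** Let integers $r_s\ge3$ and $m_s\ge1$ be given for $s=1,2,\dots$. We build one train for each $s$.

*Step 1 (The cost).* Choose pairwise disjoint nondegenerate closed intervals $W_{s,i}\subset(3,4)$, $1\le i\le m_s$, called windows. Let $z_{s,i}$ be an affine function that maps $W_{s,i}$ onto $[-2,3]$, and put $z_{s,0}(x)=x$. Choose smooth functions $\chi_0,\chi_1:\mathbb R\to[0,1]$ such that $\chi_0=1$ on $[0,1]$ with support in $(-1,2)$, and $\chi_1=1$ on $[-1,2]$ with support in $(-2,3)$.

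Fix $s$, and write $m=m_s$ and $z_i=z_{s,i}$. Let $\gamma,\varepsilon\in(0,1)$ be numbers to be chosen. Put
$$\vartheta_i=\tfrac12\big(1-(1-2/r_s)^{m+1-i}\big),\qquad 0\le i\le m+1,$$
$$K_i=\lfloor\varepsilon^{-(\vartheta_i-\vartheta_{i+1})}\rfloor,\qquad D_i=K_iK_{i+1}\cdots K_m,\qquad 0\le i\le m,$$
and $D_{m+1}=1$. Since $r_s(\vartheta_i-\vartheta_{i+1})+2\vartheta_{i+1}=1$, we have
$$K_i^{-r_s}\ge\varepsilon D_{i+1}^2,\qquad D_0\ge2^{-m-1}\varepsilon^{-\vartheta_0}.\tag{21}$$
For $0\le i<m$ define the nonnegative functions
$$a_i(x,y)=\gamma K_i^{-r_s}\chi_1(z_{i+1}(y))\Big[\sin^2\pi\big(z_{i+1}(y)-K_iz_i(x)\big)+1-\chi_0(z_i(x))\Big].$$
Define also
$$b(y)=\chi_0(z_m(y))\Big[\gamma K_m^{-r_s}\sin^2\big(\pi K_mz_m(y)\big)-\gamma^3\varepsilon\Big],\qquad g_s=b+\sum_{i<m}a_i.$$

The $C^{r_s}$ norm of $g_s$ is at most $C_s\gamma$, where $C_s$ does not depend on $\varepsilon$. Choose $\gamma=\gamma_s$ so that
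$$C_s\gamma_s\le2^{-s},\qquad(m_s+1)\gamma_s\le2^{-s-1}.$$
Write $\Delta_s=D_0$ and $\kappa_s=1/\vartheta_0$. By (21), we can then choose $\varepsilon=\varepsilon_s$ so small that
$$\Delta_s\ge s,\qquad s^{-m_s}\gamma_s^3\varepsilon_s\ge\Delta_s^{-\kappa_s-1/s}.\tag{22}$$

Put $g=\sum_sg_s$. For $x_0\in[0,1]$, let $V(x_0)$ be the infimum of $\sum_{k<N}\lambda^kg(x_k,x_{k+1})$ over states $x_1,x_2,\ldots\in[3,4]$. Here either $N<\infty$ and $\lambda=1$, or $N=\infty$ and $\lambda\in(0,1)$. Staying at $3$ costs nothing, so $V\le0$.

*Step 2 (Many points where $V$ is negative).* Let $m_s\le N$, and let $\Delta_sx_0$ be an integer. For $i<m$, choose $x_{i+1}$ so that $z_{i+1}(x_{i+1})$ is the fractional part of $K_iz_i(x_i)$. After time $m$, stay at $3$. All terms $a_i$ vanish, and $K_mz_m(x_m)\equiv\Delta_sx_0\equiv0$ modulo $1$. The cost is thus $-\lambda^{m-1}\gamma^3\varepsilon$. By (22), for $s\ge1/\lambda$ and $m_s\le N$,
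$$V(j/\Delta_s)\le-\Delta_s^{-\kappa_s-1/s},\qquad j=0,1,\dots,\Delta_s.\tag{23}$$

*Step 3 ($V$ vanishes on a large set).* Consider a path from $x_0\in[0,1]$ with negative cost. The term $b$ of train $s$ can be nonzero only on arrival at a state $x_k$ with $\chi_0(z_m(x_k))>0$. With each such arrival we associate a *run*, which consists of the last $j$ steps before time $k$, as follows.

If $\chi_0(z_{m-j}(x_{k-j}))=0$ for some $1\le j\le\min(m,k)$, take the least such $j$ and call the run *broken*. This always happens when $k<m$, since $x_0$ lies in no window. It also happens when $k>m$, since then $x_{k-m}\in[3,4]$. In the remaining case $k=m$, and we take $j=m$.

Every step of a run ends in a window, and that window together with the time of the step determines $s$ and $k$. Distinct runs therefore have no step in common. Steps outside all runs have nonnegative cost.

The first step of a broken run contains a term $a_i\ge\gamma K_i^{-r_s}\ge\gamma\varepsilon$. Its discount weight is at least that of the reward $\gamma^3\varepsilon$. So broken runs have nonnegative cost, and some unbroken run must have negative cost.

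For this run put $d_i=z_{i+1}(x_{i+1})-K_iz_i(x_i)$ for $i<m$, and $d_m=-K_mz_m(x_m)$. Negativity of its cost forces
$$\gamma K_i^{-r_s}\sin^2(\pi d_i)<\gamma^3\varepsilon,\qquad0\le i\le m.$$
Let $\|\cdot\|$ denote the distance to the nearest integer. Since $|\sin\pi d|\ge2\|d\|$, inequality (21) gives $D_{i+1}\|d_i\|\le\gamma/2$. The sum $\sum_{i=0}^mD_{i+1}d_i$ telescopes to $-D_0x_0$. Hence
$$\|\Delta_sx_0\|\le(m_s+1)\gamma_s/2.$$
The points of $[0,1]$ that satisfy this for some $s$ have total measure at most $\sum_s(m_s+1)\gamma_s\le1/2$. At all other points $V=0$. Let $E$ be the set of these other points, with its countably many isolated points removed. Then $E$ has measure at least $1/2$ and does not depend on $N$ or $\lambda$.

*Step 4 (Conclusion).* For Theorem 1.2 take $r_s=r$, and let $m_s$ take each positive integer value infinitely often. Then $g\in C^r$, and $\kappa_s=\alpha_N$ whenever $m_s=N$. Each $\bar x\in E$ lies within $1/\Delta_s$ of a point $j/\Delta_s$. For $\beta>\alpha_N$, inequality (23) therefore contradicts (20) as $s\to\infty$ with $m_s=N$.

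For the approximation rate, let $m_s=N$ and put $\delta=\Delta_s^{-\alpha_N-1/s}$. Suppose that a piecewise polynomial with $n$ pieces of degree at most $p$ differs from $V$ on $[0,1]$ by less than $\delta/2$. At least $\Delta_s/2$ of the cells $[j/\Delta_s,(j+1)/\Delta_s]$ meet $E$. Each of them either contains a knot, or has an interior point where a nonconstant polynomial piece equals $-\delta/2$. Thus
$$\Delta_s/2\le2(n+1)+pn\le(p+4)n.$$
For $n=\lfloor\Delta_s/(2p+10)\rfloor$ the error is consequently at least $\delta/2$. Letting $s\to\infty$ rules out (7) for $\beta>\alpha_N$.

For Theorem 1.3(a) take $r_s=s+2$ and $m_s=s^2$. Then $g\in C^\infty$ and $\kappa_s\to2$. Again (23) contradicts (20) at each point of $E$, now for every $\beta>2$. $\square$

The last two parts of Theorem 1.3 are given by the following examples. The first adapts Grinberg's use of sums of Cantor sets in connection with Sard's theorem [11].

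**Example 4.1** (Theorem 1.3(b)). Let $N=r+2$, $b_j=2^{j+1}$ and $\rho_j=(b_1\cdots b_j)^{-1}$. Note that $\rho_j=\rho_{j-1}^{1+o(1)}$. The compact set
$$F=\Big\{\sum_{j\ge1}d_j\rho_j\ \Big|\ d_j\in\{0,1,\dots,b_j-2\}\Big\}$$
has no isolated points, and its measure is $\prod_j(1-1/b_j)\ge1/2$. We have $F=F_0+\dots+F_{N-1}$, where $F_k$ uses only the digits with $j\equiv k$ modulo $N$.

The set $F_k$ is covered by $\rho_j^{-1/N+o(1)}$ intervals of length $\rho_j$. Since $1/N<1/(r+1)$, it is a null set, and its bounded gaps $U$ satisfy $\sum_U|U|^{1/(r+1)}<\infty$. Assign to these gaps disjoint open intervals $I_U$ of lengths $|U|^{1/(r+1)}$, arranged in the same order inside a compact interval $I_k$. Let $\sigma_U$ be a rescaled copy of a fixed smooth step function that rises from $0$ to $1$ across $I_U$. The series
$$\Phi_k=\sum_U|U|\,\sigma_U,\qquad\Psi_k=\sum_U2|U|\,\sigma_U(1-\sigma_U)$$
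converge in $C^r$, because their terms have $C^r$ norms at most $C|U|^{1/(r+1)}$.

On $I_k\setminus\bigcup_UI_U$, the function $\Psi_k$ vanishes and $\Phi_k$ has range $F_k$. On $I_U$ we have $\Phi_k=\inf U+|U|\sigma_U$. Hence $\operatorname{dist}(\Phi_k,F_k)\le\Psi_k$ on all of $I_k$.

Take the controls $(v_k,t_k)\in[0,1]\times I_k$, the dynamics $x_{k+1}=x_k-v_k$, and the costs
$$h_k=(v_k-\Phi_k(t_k))^2+\Psi_k(t_k)^2,\qquad h_N=x_N^2.$$
Then $V=0$ on $F$. For every process,
$$\operatorname{dist}(x,F)\le|x_N|+\sum_k\big(|v_k-\Phi_k(t_k)|+\Psi_k(t_k)\big),$$
so $V(x)\ge\operatorname{dist}(x,F)^2/(2N+1)$.

Let $\bar x\in F$ have digits $d_i$. The point $\sum_{i<j}d_i\rho_i+(b_j-\tfrac12)\rho_j$ lies within $\rho_{j-1}$ of $\bar x$ and at distance at least $\rho_j/2$ from $F$. There $V\ge\rho_{j-1}^{2+o(1)}$, which contradicts (20) for every $\beta>2$.

The same value function arises with two states and one control per stage. It suffices to split each stage in two and to store $t_k$ in the second state variable.

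**Example 4.2** (Theorem 1.3(c)). Let $N=2$, $x_{k+1}=x_k+u_k-w_k$, $\Omega_0=\{0\}$, $\Omega_1=[-1,1]$, $h_1=x_1u_1$, $h_0=h_2=0$ and $w_1=0$. Then $V_1(x)=-|x|$ and $V(x)=-\mathbb E|x-w_0|$.

Let $w_0$ take dyadic rational values in $[0,1]$, each point $i2^{-j}$ having probability at least $cj^{-2}2^{-j}$ for all $j\ge1$. The second derivative of $V$ is a purely atomic measure, so the second-order Taylor coefficient of $V$ is zero almost everywhere. At such a point $\bar x\in(0,1)$, an expansion of order $\beta\in(2,3)$ would make $V$ affine up to $O(|x-\bar x|^\beta)$. But the second difference of $V$ with step $2^{-j}$, centred at the nearest point $i2^{-j}$, has absolute value at least $2cj^{-2}4^{-j}$. Hence $V$ has no expansion of any order $\beta>2$ at $\bar x$. This completes the proof of Theorem 1.3.
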